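\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\Lag}{\mathcal L}
\newcommand{\En}{\mathcal E}
\newcommand{\T}{\mathcal T}
\newcommand{\Prox}{\mathbf{Prox}}
\newcommand{\Step}{\mathbf{Step}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp non-ergodic complexity of accelerated primal-dual algorithms for composite saddle point problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $\min_x\max_y f(x)+\ip{Kx}{y}-g(y)$, where each of $f$ and $g$ is the sum of a proximable and a smooth convex function. We give a single-loop primal-dual algorithm, and a lower bound for all deterministic first-order methods, whose iteration counts have the same explicit integral as their main term. Suppose that the proximable part of $g$ is $\mu$-strongly convex and the smooth part of $f$ is $L_f$-smooth. The two bounds then determine the best leading constant in the non-ergodic $\mathcal O(1/N^2)$ rate of the gap. It equals $L_f$ if $\|K\|^2/\mu\le2L_f$, equals $\pi^2\|K\|^2/(32\mu)$ if $\|K\|^2/\mu\ge4L_f$, and has a closed form in between. The constant in the theorem of He, Huang and Fang is at least $2(L_f+\|K\|^2/\mu)$.
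\end{abstract}

\noindent\textbf{Keywords:} Primal-dual algorithm; Composite saddle point problem; Non-ergodic rate; Optimal constant; Lower complexity bound

\section{Introduction}

The subject of this paper is the saddle point problem
\begin{equation}\label{prob}
\min_{x\in\mathbb R^n}\max_{y\in\mathbb R^m}\Lag(x,y)=f(x)+\ip{Kx}{y}-g(y),\qquad f=f_1+f_2,\quad g=g_1+g_2 .
\end{equation}
All four functions are convex, $g_1$ is $\mu$-strongly convex, and $\|K\|\le M$. The gradients of $f_2$ and $g_2$ have Lipschitz constants $L_f$ and $L_g$. The functions $f_1$ and $g_1$ are accessed through $\Prox_{\tau,\phi}(x)=\arg\min_\xi\{\phi(\xi)+\|\xi-x\|^2/(2\tau)\}$. When $\mu>0$ we write $\Lambda=M^2/\mu$.

Chambolle and Pock \cite{CP11,CP16} obtained ergodic $\mathcal O(1/k^2)$ rates when one side is strongly convex, and Chen, Lan and Ouyang \cite{CLO} accelerated the smooth primal term. The two accelerations are combined in \cite{XS,KB,Driggs}, and non-ergodic rates appear in \cite{TZ}. He, Huang and Fang \cite[Theorem 1]{HHF} proved a non-ergodic $\mathcal O(1/k^2)$ rate for the full problem \eqref{prob}. In their notation, the squared initial primal distance has the coefficient $1/(2\alpha t_k^2)$, where $1/\alpha>L_f+\beta\|K\|^2$ and $t_k/k\to\min\{1,\beta\mu\}/2$. For $\|K\|=M$ this is asymptotically at least
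\begin{equation}\label{old}
2(L_f+\Lambda)/k^2 .
\end{equation}
Their coefficient of the squared dual distance is asymptotically at least $2L_g/k^2$. More recently, Condat, Sadiev and Richt\'arik \cite{CSR} obtained the same order together with convergence of the iterates, when $f_1$ is a multiple of $\|\cdot\|^2$ and $g_2=0$.

The order $1/k^2$ cannot be improved \cite{NY,OX}, so the remaining question about the rate is its constant. For smooth convex minimization the best constant was found by Kim and Fessler \cite{KF} and Drori \cite{Drori}. For composite minimization it is attained by OptISTA \cite{JGR}, and strongly convex counterparts are in \cite{DT,Upad}. Chari et al.\ \cite{Chari} treat the distance to the solution for a sum of two proximable functions. If an oracle for $\nabla g^*$ is available, OptISTA can be applied to the primal form of \eqref{prob}, and gives the constant $L_f+\Lambda$ for the primal objective. Both this bound and \eqref{old} add the cost of the smooth term to the cost of the coupling.

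We show that these costs do not add, and we determine how they combine. An \emph{iteration} will mean at most one evaluation of each of $\nabla f_2$, $\nabla g_2$, $K$ and $K^T$. Proximal maps are not counted. After a translation, the starting point is the origin. Given $a,b>0$, let $N^*(a,b)$ be the least number of iterations in which a deterministic method can guarantee an output $(\hat x,\hat y)$ with
\begin{equation}\label{goal}
\Lag(\hat x,y)-\Lag(x,\hat y)\le\frac a2\|x\|^2+\frac b2\|y\|^2\qquad\forall (x,y)\in\dom f\times\dom g .
\end{equation}
Put $c(t)=b+\mu t(2-t)$ and
\begin{equation}\label{hdef}
h_f(t)=\sqrt{\frac{L_f}{2at}},\quad h_g(t)=\sqrt{\frac{L_g}{2t\,c(t)}},\quad h_K(t)=\frac{M}{2\sqrt{a\,c(t)}},\quad h=\max\{h_f,h_g,h_K\},
\end{equation}
\[
\T=\int_0^1h(t)\,dt,\qquad \Gamma=2+\frac{L_f}a+\frac{L_g+\mu}b+\frac M{\sqrt{ab}} .
\]
Theorems \ref{upper} and \ref{lower} state that
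\begin{equation}\label{main}
\T-65\,\omega\log\Gamma\ \le\ N^*(a,b)\ \le\ \T+4\log\Gamma+11,
\end{equation}
where $\omega$ is the value of $h/h_K$ at one specified point. For fixed $L_f,L_g,M$ and $\mu>0$, it follows (Theorem \ref{const}) that the best coefficient of $\|x\|^2$ after $N$ iterations is $(C_*+o(1))/N^2$, where
\begin{equation}\label{Cstar}
C_*=\begin{cases}
L_f,&\Lambda\le2L_f,\\[2pt]
\Big(\sqrt{2L_f-\frac\Lambda2}+\sqrt{\frac\Lambda8}\,\arcsin\big(\frac{\Lambda}{2L_f}-1\big)\Big)^2,&2L_f<\Lambda<4L_f,\\[4pt]
\pi^2\Lambda/32,&\Lambda\ge4L_f .
\end{cases}
\end{equation}
At the same time, the coefficient of $\|y\|^2$ can be as small as $e^{-\sqrt N}$. To leading order, then, the coupling is free in the first regime, $f_2$ is free in the third, and $g_2$ is free in all three.

The algorithm applies one subroutine to both variables. Let $\phi=\phi_1+\phi_2$, where $\nabla\phi_2$ is $L$-Lipschitz. For $0<A<A^+$ and $\kappa>0$, put $d=(A^+-A)/2$, $A'=A+d$ and $\gamma=d/\kappa$. Define $(x^+,z^+,u)=\Step_\phi(x,z,w;A,A^+,\kappa)$ by
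\begin{equation}\label{step}
\begin{aligned}
x'&=\Prox_{d\gamma/A',\,\phi_1}\Big(\frac{Ax+d(w-\gamma z)}{A'}\Big),\qquad
\bar x=\frac{2A'x'-Ax}{A^+},\qquad \bar z=\nabla\phi_2(\bar x),\\
x^+&=\Prox_{d\gamma/A^+,\,\phi_1}\Big(\frac{A'x'+d(w-\gamma(2\bar z-z))}{A^+}\Big),\\
z^+&=\bar z+L(x^+-\bar x),\qquad u=\frac{A^+x^+-Ax}{2d}.
\end{aligned}
\end{equation}
On the dual side it is applied to $\tilde g=\tilde g_1+g_2$, where $\tilde g_1=g_1-\frac\mu2\|\cdot\|^2$.

\begin{algo}[Staggered accelerated primal-dual algorithm]\label{alg}
Choose $a,b>0$ and one option.
\begin{itemize}
\item[] \textbf{Option 1} (prescribed accuracy): $\rho=1$ and $c(t)=b+\mu t(2-t)$ on $(0,1]$.
\item[] \textbf{Option 2} (no horizon): $\rho=0$ and $c(t)=b+\mu t$ on $(0,\infty)$.
\end{itemize}
Define $h$ by \eqref{hdef} with this $c$. Put $\theta=M^2/a$ and $\epsilon=1/(6\Gamma^2)$.

\smallskip\noindent\textbf{Initialization.} Set
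\[
x_0=\Prox_{1/(a\Gamma),f_1}\Big(-\frac{\nabla f_2(0)}{a\Gamma}\Big),\qquad y_0=\Prox_{1/(b\Gamma),g_1}\Big(-\frac{\nabla g_2(0)}{b\Gamma}\Big),
\]
$z_0=\nabla f_2(x_0)$, $r_0=\nabla g_2(y_0)$, $w_0=0$, $p_0=q_0=0$, $A_0=B_0=\epsilon$, $d_0=0$ and $s_0=\sqrt{c(\epsilon)}$.

\smallskip\noindent\textbf{For $k=0,1,\dots$:}
\begin{enumerate}
\item Set $d_{k+1}=\min\{\frac1{2h(B_k)},\frac{1-A_k}2\}$ in Option 1, and $d_{k+1}=\frac1{2h(B_k)}$ in Option 2.
\item Set $B_{k+1}=A_k+d_{k+1}$, $A_{k+1}=B_{k+1}+d_{k+1}$, $s_{k+1}=(c(B_{k+1})-\theta d_{k+1}^2)^{1/2}$, and
\[
\lambda=d_k+d_{k+1},\qquad\sigma=s_k+s_{k+1},\qquad \kappa=\tfrac14(\mu\lambda^{1+\rho}+\theta\lambda^2+\sigma^2).
\]
\item Dual update:
\begin{gather*}
\hat v=\frac{\lambda(Kw_k+\theta p_k-\rho\mu B_ky_k)+\sigma q_k}{2\kappa},\qquad
(y_{k+1},r_{k+1},v)=\Step_{\tilde g}(y_k,r_k,\hat v;B_k,B_{k+1},\kappa),\\
p_{k+1}=\lambda v-p_k,\qquad q_{k+1}=\sigma v-q_k .
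\end{gather*}
If $d_{k+1}=0$, return $(x_k,y_{k+1})$.
\item Primal update:
\[
(x_{k+1},z_{k+1},u)=\Step_f\big(x_k,z_k,w_k-a^{-1}K^Tp_{k+1};A_k,A_{k+1},a\big),\qquad w_{k+1}=2u-w_k .
\]
\end{enumerate}
In Option 2, an output $(x_k,\tilde y_k)$ is available for every $k\ge1$: run items 2 and 3 with $d_{k+1}=0$ on a copy of the current variables.
\end{algo}

One pass of the loop is one iteration. It uses the same number of gradients and products as the method of \cite{HHF}, but evaluates each proximal map twice instead of once. Both components of the output are last iterates, and both are values of proximal maps.

Several ingredients are known. Averaging inside the proximal map comes from \cite{Guler,BT}, and the use of smoothness to double the auxiliary step comes from \cite{KF}. The reflection $2u-w_k$ and the quadratic form $\Phi$ in Section 3 are those of over-relaxed primal-dual splitting \cite{LM,CP16}. The lower bound uses smoothed maxima of affine functions in the spirit of \cite{Drori,DT}, alternating chains as in \cite{WS}, and the resisting oracle of \cite{NY}. Our contribution is a scheme in which $L_f$, $L_g$ and $M$ impose three separate step restrictions, together with a family of problems on which each restriction is binding in turn.

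\begin{assumption}\label{ass}
The functions $f_1$ and $g_1-\frac\mu2\|\cdot\|^2$ are proper, closed and convex, with $\mu\ge0$. The functions $f_2$ and $g_2$ are convex and differentiable, and their gradients have Lipschitz constants $L_f,L_g\ge0$. Moreover, $\|K\|\le M$ with $M>0$, and \eqref{prob} has a saddle point.
\end{assumption}

For $\mu>0$ this is the assumption of \cite{HHF}. Section 2 contains three lemmas. Section 3 analyses Algorithm \ref{alg}. Section 4 proves the lower bound and derives \eqref{Cstar}, and Section 5 concludes.

\section{Preliminaries}

A \emph{method} is a deterministic procedure that knows $L_f,L_g,M,\mu,a,b$ and the dimensions. It learns about the problem only through $\nabla f_2$, $\nabla g_2$, products with $K$ and $K^T$, and the proximal maps of $f_1$ and $g_1$. Its query points, proximal parameters and output are arbitrary. It \emph{uses $N$ iterations} if its calls can be cut into $N$ consecutive groups, each containing at most one call to each of the first four oracles. The number of proximal calls may be as large as desired, provided that it has a bound independent of the problem and of the dimensions. In the definition of $N^*(a,b)$, inequality \eqref{goal} is required for every problem satisfying Assumption \ref{ass}, in all dimensions.

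Inequality \eqref{goal} controls both gaps considered in \cite{HHF}. Taking a saddle point for $(x,y)$ bounds $\Lag(\hat x,y^*)-\Lag(x^*,\hat y)$. Maximizing over a bounded set $\mathcal B_1\times\mathcal B_2$ bounds the partial primal-dual gap.

\begin{lemma}\label{hlem}
In both options, $c$ and $t\mapsto th(t)$ are nondecreasing, while $h$ and $h/h_K$ are nonincreasing. If one of the inequalities $h_f>h_K$, $h_g>h_K$, $h_g>h_f$ holds at $t$, then it holds on $(0,t]$. Finally, $h(t)\le\Gamma/(2\sqrt t)$ on $(0,1]$, so $\T\le\Gamma$.
\end{lemma}

\begin{proof}
The function $c$ is nondecreasing and $c(t)/t$ is nonincreasing. Also
\[
\frac{h_f^2}{h_K^2}=\frac{2L_fc(t)}{M^2t},\qquad \frac{h_g^2}{h_K^2}=\frac{2aL_g}{M^2t},\qquad h_g>h_f\iff aL_g>L_fc(t).
\]
This gives the monotonicity statements. The last claim follows from $c\ge b$ and $\sqrt{2r}\le r+\frac12$ for $r\ge0$.
\end{proof}

Let $\phi=\phi_1+\phi_2$, where $\phi_1$ is proper, closed and convex, and $\phi_2$ is convex with $L$-Lipschitz gradient. Define
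\begin{equation}\label{model}
\phi[x,z]=\phi_1(x)+\sup_{\xi}\Big\{\phi_2(\xi)-\ip z{\xi-x}-\frac L2\|\xi-x\|^2\Big\}.
\end{equation}
Then $\phi[x,z]\ge\phi(x)$, with equality for $z=\nabla\phi_2(x)$.

\begin{lemma}\label{steplem}
Suppose that $\phi[x,z]<\infty$ and $2Ld^2\le\kappa A$ in \eqref{step}. Then, for every $\xi\in\dom\phi$,
\[
A^+\big(\phi[x^+,z^+]-\phi(\xi)\big)-A\big(\phi[x,z]-\phi(\xi)\big)\le2\kappa\ip{w-u}{u-\xi}.
\]
\end{lemma}

\begin{proof}
Let $\psi=\phi_1+\phi_2(\bar x)+\ip{\bar z}{\cdot-\bar x}$, so that $\psi\le\phi$. Put
\[
u'=\frac{A'x'-Ax}d,\qquad u''=\frac{A^+x^+-A'x'}d,\qquad D=u'-u'',\qquad e=\bar z-z .
\]
Then $u=(u'+u'')/2$ and $x^+-\bar x=-dD/A^+$. The two proximal steps give
\[
G':=(w-u')/\gamma+e\in\partial\psi(x'),\qquad G'':=(w-u'')/\gamma-e\in\partial\psi(x^+).
\]
By convexity,
\[
A'\psi(x')-A\psi(x)-d\psi(\xi)\le d\ip{G'}{u'-\xi},\qquad
A^+\psi(x^+)-A'\psi(x')-d\psi(\xi)\le d\ip{G''}{u''-\xi}.
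\]
Adding these and substituting $u'=u+D/2$, $u''=u-D/2$ gives
\begin{equation}\label{s1}
A^+\psi(x^+)-A\psi(x)-2d\phi(\xi)\le2\kappa\ip{w-u}{u-\xi}+d\ip eD-\frac\kappa2\|D\|^2 .
\end{equation}
The quadratic $\phi_2(\bar x)+\ip{\bar z}{\cdot-\bar x}+\frac L2\|\cdot-\bar x\|^2$ majorizes $\phi_2$ and has gradient $z^+$ at $x^+$. Hence
\[
A^+\phi[x^+,z^+]\le A^+\psi(x^+)+\frac{Ld^2}{2A^+}\|D\|^2 .
\]
Next, evaluate the supremum in \eqref{model} at $x+dD/A$ and bound $\phi_2$ from below by its linearization at $\bar x$. This gives
\[
A\phi[x,z]\ge A\psi(x)+d\ip eD-\frac{Ld^2}{2A}\|D\|^2 .
\]
Insert both inequalities in \eqref{s1}. The terms $d\ip eD$ cancel, and the remaining coefficient of $\|D\|^2$ is $\frac12(Ld^2/A+Ld^2/A^+-\kappa)\le0$.
\end{proof}

The last lemma supplies the smooth parts of the hard problems in Section 4.

\begin{lemma}\label{lock}
Let $r\ge2$, $L>0$, $\zeta\in(0,\infty)^r$, $\ell_0,\dots,\ell_r>0$ and $P_1,\dots,P_r\ge0$. Assume that
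\[
Q_j:=\ell_{j-1}-\ell_j-P_j\ge\frac{\ell_{j-1}^2}{L\zeta_j^2},\qquad 1\le j\le r.
\]
Then there is a convex $\phi:\mathbb R^r\to\mathbb R$ with $L$-Lipschitz gradient such that:
\begin{itemize}
\item[(i)] $\nabla\phi(0)=0$, and if $z$ is supported on $\{1,\dots,j-1\}$, then $\nabla\phi(z)$ is supported on $\{1,\dots,j\}$;
\item[(ii)] for all $z$, with $Z_j=z_j/\zeta_j$,
\[
\phi(z)-\phi(\zeta)\ge\ell_0(Z_1-1)-\ell_r(Z_r-1)-\sum_{j=1}^rP_j(Z_j-1).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Put $\gamma_j=\ell_{j-1}/\zeta_j$ and define $\chi\in\mathbb R^r$ by
\[
\chi_1=\frac{\ell_0-P_1}{\zeta_1},\qquad \chi_j=-\frac{P_j}{\zeta_j}\quad(1<j<r),\qquad\chi_r=-\frac{P_r+\ell_r}{\zeta_r}.
\]
Then $|\chi_j|\le\gamma_j$, and (ii) says that $\nabla\phi(\zeta)=\chi$. Let $G_1=0$, $G_r=\chi$ and $\alpha_1=\alpha_r=0$. For $1<j<r$ let
\[
G_j=(\chi_1,\dots,\chi_{j-1},-\gamma_j,0,\dots,0),\qquad\alpha_j=\gamma_j(\gamma_j+\chi_j)/L\ge0 .
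\]
For every $j$ we have $\alpha_j+\chi_j^2/L\le\gamma_j^2/L\le Q_j$. With $C_j=-\sum_{i<j}\alpha_i$, define
\[
\phi(z)=\max_{\pi\ge0,\ \sum\pi_j=1}\ \sum_j\pi_j\big(C_j+\ip{G_j}z\big)-\frac1{2L}\Big\|\sum_j\pi_jG_j\Big\|^2 .
\]
This is the Moreau envelope, with parameter $1/L$, of a maximum of affine functions. So $\phi$ is convex with $L$-Lipschitz gradient, and $\nabla\phi(z)=G:=\sum_j\pi_jG_j$ for any maximizer $\pi$. A vector $\pi$ is a maximizer exactly when it is supported on the indices that maximize $D_j=C_j+\ip{G_j}{z-G/L}$.

(i) Let $j<r$ and $z_i=0$ for $i\ge j$. Take $\pi$ optimal among the vectors supported on $\{1,\dots,j\}$, so that $G$ is supported there too. Let $l>j$. If $j=1$, then $z=G=0$ and $D_l-D_1=C_l\le0$. If $j>1$, then $G_l-G_j$ vanishes before the index $j$, so
\[
D_l-D_j=C_l-C_j+\pi_j\gamma_j(\gamma_j+\chi_j)/L\le-\alpha_j+\alpha_j=0 .
\]
Hence $\pi$ is a global maximizer, which proves (i).

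(ii) At $z=\zeta$ take $\pi_r=1$, so that $G=\chi$. For $j<r$ we have $\ip{\chi-G_j}\zeta=\sum_{i\ge j}Q_i$ and $\ip{\chi-G_j}\chi\le\sum_{i\ge j}\chi_i^2$. Therefore $D_r-D_j\ge\sum_{i\ge j}(Q_i-\alpha_i-\chi_i^2/L)\ge0$, and $\pi$ is a maximizer.
\end{proof}

\section{Convergence rate analysis}

Assumption \ref{ass} is in force throughout this section. We first check that Algorithm \ref{alg} is well defined and that Lemma \ref{steplem} applies to each of its steps.

\medskip\noindent\textbf{Admissibility of the parameters.} We have $A_k=B_k+d_k$ and $B_{k+1}-B_k=\lambda>0$. In Option 1, all $A_k$ and $B_k$ are at most $1$. The inequality $d_{k+1}\le1/(2h(B_k))$ is equivalent to the three conditions
\begin{equation}\label{three}
\theta d_{k+1}^2\le c(B_k),\qquad 2L_fd_{k+1}^2\le aB_k,\qquad 2L_gd_{k+1}^2\le B_kc(B_k).
\end{equation}
The first shows that $s_{k+1}$ is real. The second gives the hypothesis of Lemma \ref{steplem} for the primal update, because $B_k\le A_k$.

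For the dual update, put $\nu=2L_g/B_k$. The third condition, at $k-1$ and at $k$, gives $\nu d_i^2\le c(B_i)=\theta d_i^2+s_i^2$ for $i=k,k+1$; for $i=0$ this is trivial. Thus $s_i\ge\sqrt{(\nu-\theta)_+}\,d_i$. Adding the two inequalities and squaring yields $\nu\lambda^2\le\theta\lambda^2+\sigma^2\le4\kappa$. This is the required condition $2L_g(\lambda/2)^2\le\kappa B_k$.

Finally, $\theta\lambda^2+\sigma^2\ge c(B_{k+1})\ge c(\lambda)$, so $4\kappa\ge\mu\lambda^{1+\rho}+c(\lambda)>2\mu\lambda$. Each proximal parameter $\tau$ in the dual update is at most $\lambda/(2\kappa)$, so $\mu\tau<1$. Hence
\[
\Prox_{\tau,\tilde g_1}(w)=\Prox_{\tau/(1-\mu\tau),\,g_1}\big(w/(1-\mu\tau)\big),
\]
and only the proximal map of $g_1$ is needed.

\medskip
Fix $(x,y)\in\dom f\times\dom g$. Since $\|K\|\le M$, the form
\[
\Phi(\xi,\eta)=\frac a2\|\xi\|^2+\ip{K\xi}\eta+\frac\theta2\|\eta\|^2
\]
is nonnegative. Define the energy $\En_k(x,y)=I_k^1+I_k^2+I_k^3+I_k^4$ by
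\begin{align*}
I_k^1&=A_k\big(f[x_k,z_k]-f(x)+\ip{K(x_k-x)}y\big),\\
I_k^2&=B_k\big(\tilde g[y_k,r_k]-\tilde g(y)+\ip{\mu y-Kx}{y_k-y}\big)+\frac\mu2B_k^{1+\rho}\|y_k-y\|^2,\\
I_k^3&=\Phi(x-w_k,\ d_ky-p_k),\\
I_k^4&=\frac12\|s_ky-q_k\|^2 .
\end{align*}
If $d_{k+1}=0$, we set $(x_{k+1},z_{k+1},w_{k+1})=(x_k,z_k,w_k)$. In the following estimates,
\[
e=v-y,\qquad I^3_{k+1/2}=\Phi(x-w_k,\ p_{k+1}-d_{k+1}y).
\]

\noindent\textbf{Estimate of the dual update.} The algorithm gives
\begin{align*}
B_{k+1}(y_{k+1}-y)&=B_k(y_k-y)+\lambda e,\\
p_{k+1}-d_{k+1}y&=(d_ky-p_k)+\lambda e,\\
q_{k+1}-s_{k+1}y&=(s_ky-q_k)+\sigma e .
\end{align*}
Apply Lemma \ref{steplem} and expand the squares. For $\rho=0$, use the convexity of $\|\cdot\|^2$ in the last term of $I^2_{k+1}$. We obtain
\begin{align*}
I^2_{k+1}-I^2_k&\le\Big\langle e,\ 2\kappa(\hat v-v)+\lambda(\mu y-Kx)+\rho\mu\lambda B_k(y_k-y)+\frac\mu2\lambda^{1+\rho}e\Big\rangle,\\
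I^3_{k+1/2}-I^3_k&=\Big\langle e,\ \lambda K(x-w_k)+\theta\lambda(d_ky-p_k)+\frac\theta2\lambda^2e\Big\rangle,\\
I^4_{k+1}-I^4_k&=\Big\langle e,\ \sigma(s_ky-q_k)+\frac12\sigma^2e\Big\rangle .
\end{align*}
The three multiples of $e$ in the second arguments add up to $2\kappa(v-y)$. By the definition of $\hat v$, the sum of the right-hand sides is therefore
\[
\big(\mu\lambda(1-\rho B_k)+\theta\lambda d_k+\sigma s_k-2\kappa\big)\ip ey .
\]
In both options, $2\mu\lambda(1-\rho B_k)-\mu\lambda^{1+\rho}=c(B_{k+1})-c(B_k)$. So twice the coefficient of $\ip ey$ equals
\[
c(B_{k+1})-c(B_k)+\theta(d_k^2-d_{k+1}^2)+s_k^2-s_{k+1}^2=0 .
\]
Consequently,
\begin{equation}\label{dual}
I^2_{k+1}+I^3_{k+1/2}+I^4_{k+1}\le I^2_k+I^3_k+I^4_k .
\end{equation}

\noindent\textbf{Estimate of the primal update.} Let $d_{k+1}>0$. Lemma \ref{steplem} and the identity $A_{k+1}(x_{k+1}-x)=A_k(x_k-x)+2d_{k+1}(u-x)$ give
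\[
I^1_{k+1}-I^1_k\le2a\ip{w_k-u}{u-x}+2\ip{K(u-x)}{d_{k+1}y-p_{k+1}} .
\]
Since $w_{k+1}=2u-w_k$, the right-hand side equals $I^3_{k+1/2}-I^3_{k+1}$. Thus
\begin{equation}\label{primal}
I^1_{k+1}+I^3_{k+1}\le I^1_k+I^3_{k+1/2}.
\end{equation}

\begin{lemma}\label{energy}
Let $R^2=a\|x\|^2+b\|y\|^2$. Then $\En_0(x,y)\le\frac12(1+1/\Gamma)R^2$, and $\En_{k+1}(x,y)\le\En_k(x,y)$ whenever $d_{k+1}>0$. If $d_{k+1}=0$, then
\begin{equation}\label{gap}
\Lag(x_k,y)-\Lag(x,y_{k+1})\le\Big(1+\frac1\Gamma\Big)\frac{R^2}{2A_k}.
\end{equation}
\end{lemma}

\begin{proof}
Put $R_0^2=a\|x_0\|^2+b\|y_0\|^2$. The proximal gradient step that defines $x_0$ gives
\[
f(x_0)-f(x)\le a\Gamma\ip{x_0}{x-x_0}+\frac{L_f}2\|x_0\|^2\le a\Gamma\Big(\ip{x_0}x-\frac12\|x_0\|^2\Big).
\]
The same holds for $g$, with $b$ in place of $a$. Also $\ip{Kx_0}y-\ip{Kx}{y_0}\le MR_0R/\sqrt{ab}\le\Gamma R_0R$. Hence
\[
\Lag(x_0,y)-\Lag(x,y_0)\le2\Gamma R_0R-\frac\Gamma2R_0^2\le2\Gamma R^2 .
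\]
For every $y'$ we have the identity
\begin{equation}\label{ident}
\tilde g(y')-\tilde g(y)+\mu\ip y{y'-y}+\frac\mu2\|y'-y\|^2=g(y')-g(y).
\end{equation}
As $\epsilon^{1+\rho}\le\epsilon$, it follows that $I^1_0+I^2_0\le2\epsilon\Gamma R^2$. Moreover, $I_0^3+I_0^4\le\frac12R^2+\mu\epsilon\|y\|^2\le(\frac12+\epsilon\Gamma)R^2$. Since $3\epsilon\Gamma=1/(2\Gamma)$, this bounds $\En_0$ as claimed. Monotonicity follows from \eqref{dual} and \eqref{primal}.

If $d_{k+1}=0$, then $B_{k+1}=A_k$, and either $\rho=0$ or $A_k=1$. In both cases $B_{k+1}^{1+\rho}=A_k$. By \eqref{ident}, \eqref{dual} and $\Phi\ge0$,
\[
A_k\big(\Lag(x_k,y)-\Lag(x,y_{k+1})\big)\le I^1_k+I^2_{k+1}\le\En_k(x,y)\le\En_0(x,y).\qedhere
\]
\end{proof}

\begin{theorem}\label{upper}
Let Assumption \ref{ass} hold.
\begin{itemize}
\item[(a)] Let $a,b>0$, and run Option 1 with the parameters $(a,b)/(1+1/\Gamma)$. It stops after at most $\T+4\log\Gamma+11$ iterations, initialization included, and its output satisfies \eqref{goal}.
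\item[(b)] Let $\mu>0$, $\eta>0$, $a>0$ and $C_0=\max\{L_f,\Lambda/2\}$. There are $b>0$ and $k_0$, depending only on $L_f,L_g,M,\mu,a,\eta$, such that Option 2 gives
\[
\Lag(x_k,y)-\Lag(x,\tilde y_k)\le\frac{(C_0+\eta)\|x\|^2+\eta\|y\|^2}{k^2}
\]
for all $k\ge k_0$ and all $(x,y)\in\dom f\times\dom g$.
\item[(c)] In (b), suppose that $M$ is chosen with $\|K\|<M$, and let $(x^*,y^*)$ be a saddle point. Then $\{(x_k,y_k)\}$ is bounded, its limit points are saddle points, and
\[
\|y_k-y^*\|=\mathcal O(1/k),\qquad\|x_{k+1}-x_k\|=\mathcal O(1/k),\qquad\|y_{k+1}-y_k\|=\mathcal O(1/k^2).
\]
\end{itemize}
\end{theorem}

\begin{proof}
Call pass $i$ \emph{full} if $A_{i+1}-A_i=1/h(B_i)$. Put $A_{-1}=A_0$, so that $B_i\ge A_{i-1}$ for all $i\ge0$. For a full pass, Lemma \ref{hlem} gives
\[
\int_{A_i}^{A_{i+1}}h\ \ge\ \frac{h(A_{i+1})}{h(B_i)}\ \ge\ \frac{B_i}{A_{i+1}}\ \ge\ 1-\log\frac{A_{i+1}}{A_{i-1}} .
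\]
If the first $k$ passes are full, summation yields
\begin{equation}\label{count}
k\le\int_\epsilon^{A_k}h+2\log\frac{A_k}\epsilon .
\end{equation}

(a) Use primes for the quantities that belong to the reduced parameters. Then $\Gamma\le\Gamma'\le\Gamma+1$ and $h'\le(1+1/\Gamma)h$. So $\T'\le\T+1$ by Lemma \ref{hlem}. By \eqref{count}, there are at most $\T+1+2\log(6(\Gamma+1)^2)$ full passes. At most one further pass reaches $A_k=1$, the next one returns the output, and the initialization takes two iterations. Since $\Gamma\ge2$, the total is at most $\T+4\log\Gamma+11$. Inequality \eqref{gap}, with $A_k=1$ and $1+1/\Gamma'\le1+1/\Gamma$, gives \eqref{goal}.

(b) All passes are full, and $h(t)\le\sqrt{C_0/(2at)}+t^{-1}\sqrt{L_g/(2\mu)}$. Thus \eqref{count} gives
\[
k\le\sqrt{2C_0A_k/a}+\Big(2+\sqrt{L_g/(2\mu)}\Big)\log(A_k/\epsilon).
\]
It follows that $A_k\to\infty$ and $a/(2A_k)\le(C_0+o(1))/k^2$. Both $b/a$ and $1/\Gamma$ tend to zero with $b$, so the claim follows from \eqref{gap}.

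(c) At $(x,y)=(x^*,y^*)$ all four parts of the energy are nonnegative, and $I_k^2\ge\frac\mu2B_k\|y_k-y^*\|^2$. Since $1/B_k=\mathcal O(1/k^2)$, we get the first rate. The form $\Phi$ is now positive definite, so $w_k$ and $p_k-d_ky^*$ are bounded. Hence the points $u=(w_k+w_{k+1})/2$ are bounded. So is $x_k$, which is a convex combination of these points and $x_0$.

By \eqref{three}, $d_k+d_{k+1}=\mathcal O(\sqrt{B_k})$. The other two rates now follow from
\begin{align*}
A_{k+1}(x_{k+1}-x_k)&=2d_{k+1}(u-x_k),\\
B_{k+1}(y_{k+1}-y_k)&=(p_{k+1}-d_{k+1}y^*)+(p_k-d_ky^*)-\lambda(y_k-y^*).
\end{align*}
Part (b) and strong convexity give $\tilde y_k\to y^*$. If $x^\infty$ is a limit point of $\{x_k\}$, lower semicontinuity in (b) gives $\Lag(x^\infty,y)\le\Lag(x,y^*)$ on $\dom f\times\dom g$. So $(x^\infty,y^*)$ is a saddle point.
\end{proof}

\begin{remark}
The parameter condition of \cite{HHF} makes $L_f$, $L_g$ and $\|K\|$ share one inequality. In \eqref{three} each has its own, which is why $h$ is a maximum. In Option 1, identity \eqref{ident} shows that the energy contains the negative term $-\frac\mu2B_k(1-B_k)\|y_k-y\|^2$. This term vanishes at the output, and it raises the usable curvature from $\mu t$ to $\mu t(2-t)$.
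\end{remark}

\section{Lower complexity bound}

In this section $c(t)=b+\mu t(2-t)$. Let $\bar t=\sup\{t\in(0,1]:h_g(t)>h_f(t)\}$, with $\bar t=1$ if this set is empty, and put
\[
\omega=h(\bar t)/h_K(\bar t)\ge1 .
\]

\begin{theorem}\label{lower}
Let $a,b,M>0$ and $L_f,L_g,\mu\ge0$.
\begin{itemize}
\item[(a)] $N^*(a,b)\ge\T-65\,\omega\log\Gamma$.
\item[(b)] If $L_g=0$, the same bound holds even when \eqref{goal} is required only at the saddle points $(x,y)$ of the problem.
\end{itemize}
\end{theorem}

\begin{proof}
We build a chain of coordinates that can only be discovered in order. Its first part requires calls to $\nabla g_2$, its second part calls to $\nabla f_2$, and its third part matrix-vector products.

\medskip\noindent\textbf{Step 1: a partition of the interval.}
Say that $t$ has type K if $h(t)=h_K(t)$. Otherwise, it has type G if $h_g(t)>h_f(t)$, and type F if not. By Lemma \ref{hlem}, as $t$ decreases the types appear in the order K, F, G, where some may be absent.

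We build adjacent \emph{cells} $[t-\delta,t]$ from right to left, starting at $t=1$. The first cell is assigned type K, and every other cell has the type of its right end $t$. The first cell built of each type is a \emph{junction}, with length $\delta=3/h_K(t)$. The others are \emph{regular}, with length $\delta=1/h(t)$. We stop, without building the next cell, as soon as $t\le\Gamma^{-2}$ or $\delta>t/2$. Let $t_*>\Gamma^{-2}/2$ be the stopping point, and let $n_0$ be the number of regular cells. We claim that
\begin{equation}\label{cells}
n_0-1\ge\T-65\,\omega\log\Gamma .
\end{equation}

A regular cell has $\delta h(t)=1$. A junction, built or not, has $\delta h(t)\le6\omega$. For $t=1$ this follows from the monotonicity of $h/h_K$. For $t<1$, let $t^+\le2t$ be the right end of the previous cell. Either $t^+=1$, or $t^+$ has type K, or $t^+$ has type F and $t$ has type G; in the last case $t^+\ge\bar t$. In each case $h(t^+)/h_K(t^+)\le\omega$. Since $h(t)\le2h(t^+)$ and $h_K(t)\ge h_K(t^+)$, the bound follows.

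Because $th(t)$ is nondecreasing, every cell satisfies
\[
\int_{t-\delta}^th\le th(t)\log\frac t{t-\delta}\le\delta h(t)\Big(1+\log\frac t{t-\delta}\Big).
\]
There are at most three junctions, so $\int_{t_*}^1h\le n_0+18\omega+6\omega\log(1/t_*)$. Lemma \ref{hlem} gives $\int_0^{\Gamma^{-2}}h\le1$. If $t_*>\Gamma^{-2}$, the stopping rule gives $t_*h(t_*)\le12\omega$, and then $\int_{\Gamma^{-2}}^{t_*}h\le12\omega\log(t_*\Gamma^2)$. Altogether,
\[
\T\le n_0+1+18\omega+12\omega\log(2\Gamma^2).
\]
This implies \eqref{cells}, since $\Gamma\ge2$ and $\omega\ge1$. It remains to show that $n_0-1$ iterations are necessary, and we may assume $n_0\ge2$.

\medskip\noindent\textbf{Step 2: coordinates and levels.}
To a cell with right end $t$, attach an ordered list of primal (x) and dual (y) coordinates and a number $\beta$:
\begin{center}
\begin{tabular}{l|cccccc}
cell&regular G&G-junction&regular F&F-junction&regular K&K-junction\\\hline
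list&y&yx&x&xyyx&xyyx&xy\\
$1/\beta$&$h(t)$&$2h_K(t)$&$h(t)$&$2h_K(t)$&$2h_K(t)$&$2h_K(t)$
\end{tabular}
\end{center}
From left to right, the cells occur in the order of this table. Concatenate their lists and number the coordinates $1,\dots,J$. Let $\mathcal D$ be the set of dual indices, so that $J\in\mathcal D$. Let $t_j$ be the right end of the cell that contains $j$.

A \emph{block} is a maximal run of primal, or of dual, coordinates. The blocks containing the first coordinate of the G-junction and the first coordinate of the F-junction, if present, are called \emph{smooth}. All others are called \emph{rigid}. Every block other than the first and the last has at least two coordinates. Every boundary between blocks lies inside a cell with $1/\beta=2h_K(t)$.

Put $(c_j,L_j)=(a,L_f)$ for $j\notin\mathcal D$, and $(c_j,L_j)=(c(t_j),L_g)$ for $j\in\mathcal D$. Starting from $\ell_0=1$, we define levels $\ell_j$ cell by cell, from left to right. If the cell $[t-\delta,t]$ is entered at level $\ell>0$, then for its coordinates $j$ we set
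\begin{gather*}
\zeta_j=\sqrt{\ell\beta/c_j},\qquad \ell_j=\ell_{j-1}-P_j-Q_j,\\
P_j=\begin{cases}\mu(1-t)\zeta_j^2,&j\in\mathcal D,\\0,&\text{otherwise},\end{cases}\qquad
Q_j=\begin{cases}\ell^2/(L_j\zeta_j^2),&j\text{ in a smooth block},\\0,&\text{otherwise}.\end{cases}
\end{gather*}
We claim that
\begin{equation}\label{cost}
\sum_{j\text{ in the cell}}\Big(\frac12c_j\zeta_j^2+tQ_j\Big)\le\ell\delta .
\end{equation}
Indeed, $\frac12c_j\zeta_j^2=\ell\beta/2$. In a smooth block, $tQ_j=\ell/(2\beta h_j^2)$, where $h_j$ stands for $h_f(t)$ or $h_g(t)$ according to the side of $j$. So equality holds in \eqref{cost} for regular cells. A junction has at most four coordinates. At most two of them lie in smooth blocks, and these have $h_j\ge h_K(t)$ by Lemma \ref{hlem}. Its sum is thus at most $\ell/h_K(t)+2\ell/h_K(t)=\ell\delta$.

Let $\ell'$ be the level at the end of the cell. From \eqref{cost} and $\frac12c(t)-\mu t(1-t)=\frac12(b+\mu t^2)$ we get, summing over the cell,
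\[
t\ell'-(t-\delta)\ell=\ell\delta-t\sum_j(P_j+Q_j)\ge\frac a2\sum_{j\notin\mathcal D}\zeta_j^2+\frac{b+\mu t^2}2\sum_{j\in\mathcal D}\zeta_j^2 .
\]
In particular $\ell'>0$, so all levels are positive. Let $x^\circ=(\zeta_j)_{j\notin\mathcal D}$ and $y^\circ=(\zeta_j)_{j\in\mathcal D}$. Summing over all cells and using $t_*\ell_0>0$ gives
\begin{equation}\label{level}
\ell_J>\frac a2\|x^\circ\|^2+\frac b2\|y^\circ\|^2+\frac\mu2\sum_{j\in\mathcal D}t_j^2\zeta_j^2 .
\end{equation}

\medskip\noindent\textbf{Step 3: the problem.}
Write $z_j$ for coordinate $j$ of $(x,y)$, and put $Z_j=z_j/\zeta_j$. Define $X\times Y$ by the following constraints:
\begin{itemize}
\item $0\le Z_j\le1$ for all $j$;
\item $Z_j$ is constant on each rigid block;
\item $Z_j$ is nonincreasing as $j$ runs through the coordinates of the rigid dual blocks.
\end{itemize}
Let $f_1=\iota_X$ and $g_1=\iota_Y+\frac\mu2\|\cdot\|^2$, where $\iota$ denotes an indicator function. Let $\mathcal S$ be the set of indices $j<J$ that end a block, and define
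\[
\ip{Kx}y=\sum_{j\in\mathcal S\setminus\mathcal D}\ell_jZ_jZ_{j+1}-\sum_{j\in\mathcal S\cap\mathcal D}\ell_jZ_jZ_{j+1}.
\]
The pairs $\{j,j+1\}$, $j\in\mathcal S$, are disjoint. In the cell containing such a pair, $\ell_j/(\zeta_j\zeta_{j+1})\le\sqrt{a\,c(t)}/\beta=M$. Hence $\|K\|\le M$.

To each block $\{i,\dots,o\}$ we attach a convex function $\phi$ of its coordinates such that, on $X\times Y$,
\begin{equation}\label{block}
\phi(z)-\phi(\zeta)\ge\ell_{i-1}(Z_i-1)-\ell_o(Z_o-1)-\sum_{j=i}^oP_j(Z_j-1).
\end{equation}
For a rigid block the right-hand side vanishes, and we take $\phi=0$. For a smooth block with at least two coordinates, we take the function of Lemma \ref{lock} with $L=L_i$. Its hypothesis holds because $\ell\ge\ell_{j-1}$ in each cell. A smooth block with one coordinate can only be the first block, and there we take $\phi$ linear.

Let $f_2$ and $g_2$ be the sums of these functions over the primal and the dual blocks, and add $-\ell_0Z_1$ to the one that owns coordinate $1$. Since $X\times Y$ is nonempty, convex and compact, a saddle point exists. So Assumption \ref{ass} holds.

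We have $\ip{Kx}{y^\circ}-\ip{Kx^\circ}y=\sum_{j\in\mathcal S}\ell_j(Z_j-Z_{j+1})$. This sum and the linear term cancel the corresponding terms in the sum of \eqref{block} over all blocks. Therefore, on $X\times Y$,
\begin{align}
\Lag(x,y^\circ)-\Lag(x^\circ,y)&\ge\ell_J(1-Z_J)+\sum_{j\in\mathcal D}\Big(\frac\mu2\zeta_j^2(Z_j^2-1)-P_j(Z_j-1)\Big)\nonumber\\
&=\ell_J(1-Z_J)+\mu\sum_{j\in\mathcal D}\zeta_j^2\Big(\frac12(1-Z_j)^2-t_j(1-Z_j)\Big).\label{key}
\end{align}
Each bracket in the last sum is at least $-t_j^2/2$, and outside $X\times Y$ the gap is $+\infty$. So \eqref{level} gives
\begin{equation}\label{fail}
z_J=0\quad\Longrightarrow\quad\Lag(x,y^\circ)-\Lag(x^\circ,y)>\frac a2\|x^\circ\|^2+\frac b2\|y^\circ\|^2 .
\end{equation}

Suppose now that $L_g=0$. Then there are no cells of type G, so all dual blocks are rigid. A cell with dual coordinates has equally many primal ones, and $c_j\zeta_j^2$ is constant on the cell. Hence $a\|x^\circ\|^2\ge\sum_{j\in\mathcal D}c(t_j)\zeta_j^2$, and \eqref{level} gives $\ell_J\ge\mu\sum_{j\in\mathcal D}t_j\zeta_j^2$. On $Y$ we have $0\le1-Z_j\le1-Z_J$ for $j\in\mathcal D$. So \eqref{key} is nonnegative on $X\times Y$, which means that $(x^\circ,y^\circ)$ is a saddle point.

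\medskip\noindent\textbf{Step 4: the resisting oracle.}
Declare coordinate $1$ \emph{known}. Whenever a coordinate of a rigid block becomes known, declare its whole block known. Suppose that the known coordinates are $1,\dots,j$ and that a query is supported on them. Then the answer is supported on $1,\dots,j+1$, and it can involve $j+1$ only in two cases:
\begin{itemize}
\item $j$ and $j+1$ lie in one smooth block, and the query is the gradient for that side;
\item $j\in\mathcal S$, and the query is a product with $K$ (for primal $j$) or with $K^T$ (for dual $j$).
\end{itemize}
In these two cases we declare $j+1$ known. For gradients, the assertion follows from Lemma \ref{lock}(i), and for products from the form of $K$. A proximal map is a projection onto $X$ or $Y$ after a scaling. Setting the unknown coordinates to zero preserves these sets, so the projection is supported on the known coordinates.

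Let $n_G,n_F,n_K$ be the numbers of regular cells of each type. For $J$ to become known, there must be at least $n_G$ calls to $\nabla g_2$, then at least $n_F$ calls to $\nabla f_2$, and then at least $n_K+1$ products with $K$. Two successive groups share at most one iteration. So at least $n_0-1$ iterations are needed.

Now take any method that uses fewer iterations. For matrices $U,V$ with orthonormal columns, consider the problem with data
\[
f_1(U^Tx),\qquad f_2(U^Tx),\qquad VKU^T,\qquad \iota_Y(V^Ty)+\frac\mu2\|y\|^2,\qquad g_2(V^Ty).
\]
It satisfies Assumption \ref{ass}, and $(U,V)$ maps saddle points to saddle points. Let both dimensions exceed $J+1$ plus the total number of calls.

Choose each column only when its coordinate becomes known, orthogonal to the earlier columns and to all query points in its space so far, including the current one. At the end, choose the remaining columns in the same way, orthogonal also to the output. Each query then has zero components along the columns not yet chosen. By the preceding discussion, each answer depends only on the columns chosen by then, so the construction is consistent.

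Coordinate $J$ never becomes known, so the output has $z_J=0$. Since $\|\hat y\|\ge\|V^T\hat y\|$, implication \eqref{fail} shows that \eqref{goal} fails at $(Ux^\circ,Vy^\circ)$. When $L_g=0$, this point is a saddle point. Together with \eqref{cells}, this proves (a) and (b).
\end{proof}

We can now identify the best constant in the theorem of \cite{HHF}.

\begin{theorem}\label{const}
Fix $L_f,L_g\ge0$ and $M,\mu>0$, and let $C_*$ be given by \eqref{Cstar}. Let $b_N>0$ satisfy $b_N\to0$ and $\log(1/b_N)=o(N)$. For $C>0$ consider the inequality
\begin{equation}\label{rate}
\Lag(\hat x,y)-\Lag(x,\hat y)\le\frac{C}{N^2}\|x\|^2+b_N\|y\|^2 .
\end{equation}
\begin{itemize}
\item[(a)] If $C>C_*$ and $N$ is large enough, then Algorithm \ref{alg} with Option 1 attains \eqref{rate} within $N$ iterations, for every problem satisfying Assumption \ref{ass} and all $(x,y)\in\dom f\times\dom g$.
\item[(b)] If $C<C_*$ and $N$ is large enough, then every method that uses $N$ iterations violates \eqref{rate} at a saddle point of some problem satisfying Assumption \ref{ass}.
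\end{itemize}
\end{theorem}

\begin{proof}
Take $a=2C/N^2$ and $b=2b_N$, so that $\log\Gamma=o(N)$. Let $\T_0$ be the value of $\T$ for $L_g=0$. Then
\[
0\le\T-\T_0\le\int_0^1\sqrt{\frac{L_g}{2t(b+\mu t)}}\,dt=\mathcal O(\log(1/b))=o(N).
\]
By dominated convergence,
\[
\frac{\sqrt C\,\T_0}N\longrightarrow\int_0^1\max\Big\{\sqrt{\frac{L_f}{4t}},\ \sqrt{\frac{\Lambda}{8t(2-t)}}\Big\}\,dt .
\]
The first entry is the larger one exactly when $2L_f(2-t)\ge\Lambda$. Antiderivatives of the two entries are $\sqrt{L_ft}$ and $-\sqrt{\Lambda/8}\,\arcsin(1-t)$. So the integral equals $\sqrt{C_*}$, and both $\T/N$ and $\T_0/N$ tend to $\sqrt{C_*/C}$.

Part (a) now follows from Theorem \ref{upper}(a). For (b), apply Theorem \ref{lower}(b) to the subclass $L_g=0$. There $\omega=\max\{1,\sqrt{2L_f(b+\mu)}/M\}$ stays bounded as $N\to\infty$.
\end{proof}

\begin{remark}
The ratio of the constant in \eqref{old} to $C_*$ exceeds $2$ for all parameters. It is $6$ at $\Lambda=2L_f$ and $80/\pi^2\approx8.1$ at $\Lambda=4L_f$. Also $C_*\le C_0<L_f+\Lambda$, so both options have a smaller constant than OptISTA applied to the primal problem, and they do not use $\nabla g^*$. For $\Lambda\le2L_f$ we have $C_0=C_*$. In that regime Option 2 comes arbitrarily close to the best constant without knowing $N$.
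\end{remark}

\begin{remark}
The bounds \eqref{main} also match when all three terms of $h$ matter. Fix $a,b,\mu$ and replace $(L_f,L_g,M)$ by $(s^2L_f,s^2L_g,sM)$. Then $h$ is multiplied by $s$ and $\omega$ is unchanged, so the complexity is $s\T+\mathcal O(\log s)$ as $s\to\infty$. This includes the case $\mu=0$.
\end{remark}

\section{Conclusions}

The iteration complexity of \eqref{prob} is governed by the integral of the largest of three functions, one for each smooth term and one for the coupling. Under the assumptions of \cite{HHF}, this replaces the constant $2(L_f+M^2/\mu)$ by the optimal value \eqref{Cstar} and makes the dual initial distance a lower-order term.

Some questions remain open. The lower bound concerns deterministic methods in high dimension, and it counts iterations rather than a separate budget for each oracle. The two sides of \eqref{main} need not be close when the coupling is so weak that $\omega\log\Gamma$ is comparable to $\T$. We also do not know whether $C_*$ can be attained with one evaluation of each proximal map per iteration, or without a prescribed horizon when $\Lambda>2L_f$.

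\begin{thebibliography}{99}
\small
\bibitem{CP11} Chambolle A, Pock T. A first-order primal-dual algorithm for convex problems with applications to imaging. J Math Imaging Vis 2011;40:120--145.
\bibitem{CP16} Chambolle A, Pock T. On the ergodic convergence rates of a first-order primal-dual algorithm. Math Program 2016;159:253--287.
\bibitem{CLO} Chen Y, Lan G, Ouyang Y. Optimal primal-dual methods for a class of saddle point problems. SIAM J Optim 2014;24:1779--1814.
\bibitem{XS} Xie Z, Shi J. Accelerated primal dual method for a class of saddle point problem with strongly convex component. arXiv:1906.07691, 2019.
\bibitem{KB} Khalafi M, Boob D. Accelerated primal-dual methods for convex-strongly-concave saddle point problems. arXiv:2209.04604, 2022.
\bibitem{Driggs} Driggs D, Ehrhardt MJ, Sch\"onlieb CB, Tang J. Practical acceleration of the Condat--V\~u algorithm. arXiv:2403.17100, 2024.
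\bibitem{TZ} Tran-Dinh Q, Zhu Y. Non-stationary first-order primal-dual algorithms with faster convergence rates. SIAM J Optim 2020;30:2866--2896.
\bibitem{HHF} He X, Huang NJ, Fang YP. Non-ergodic convergence rate of an inertial accelerated primal-dual algorithm for saddle point problems. arXiv:2311.11274, 2023.
\bibitem{CSR} Condat L, Sadiev A, Richt\'arik P. A Nesterov-accelerated primal-dual splitting algorithm for convex nonsmooth optimization. arXiv:2604.09245, 2026.
\bibitem{NY} Nemirovski AS, Yudin DB. Problem Complexity and Method Efficiency in Optimization. Wiley; 1983.
\bibitem{OX} Ouyang Y, Xu Y. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. Math Program 2021;185:1--35.
\bibitem{KF} Kim D, Fessler JA. Optimized first-order methods for smooth convex minimization. Math Program 2016;159:81--107.
\bibitem{Drori} Drori Y. The exact information-based complexity of smooth convex minimization. J Complexity 2017;39:1--16.
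\bibitem{JGR} Jang U, Das Gupta S, Ryu EK. Computer-assisted design of accelerated composite optimization methods: OptISTA. arXiv:2305.15704, 2023.
\bibitem{DT} Drori Y, Taylor A. On the oracle complexity of smooth strongly convex minimization. J Complexity 2022;68:101590.
\bibitem{Upad} Upadhyaya M, Berg Thomsen D, Dieuleveut A, Taylor AB. An optimal first-order method for smooth and strongly convex composite optimization and its stationary limit. arXiv:2605.22929, 2026.
\bibitem{Chari} Chari GM, Jang U, Ryu EK, A\c{c}\i kme\c{s}e B. Optimal acceleration for proximal minimization of the sum of convex and strongly convex functions. Preprint, 2026.
\bibitem{Guler} G\"uler O. New proximal point algorithms for convex minimization. SIAM J Optim 1992;2:649--664.
\bibitem{BT} Beck A, Teboulle M. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. SIAM J Imaging Sci 2009;2:183--202.
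\bibitem{LM} Lions PL, Mercier B. Splitting algorithms for the sum of two nonlinear operators. SIAM J Numer Anal 1979;16:964--979.
\bibitem{WS} Woodworth B, Srebro N. Tight complexity bounds for optimizing composite objectives. Adv Neural Inf Process Syst 2016;29.
\end{thebibliography}
\end{document}
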